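\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\oF}{\overline{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Feasible Search Behavior with Repeated Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker divides her time among independent options, learns about each through an arbitrary signal process at a linear cost, and may return to any option as often as she likes. We ask which vectors of expected inspection times are optimal under some information structure. Suppose that she has an outside option, and that she either must finish inspecting an option before taking it or values no option above the outside option ex ante. Then, for arbitrary priors with finite means, a vector is feasible if and only if its costs are covered, option by option, by the surpluses that the options win under some allocation of a single object among them. One explicit information structure induces every feasible vector and leaves her no surplus. With optional inspection and no outside option, the same construction induces every feasible vector when the priors are symmetric about a common mean or share a two-point support, and we find the feasible set in both cases. For other priors, no single structure need suffice. The results yield optimal information designs and sharp bounds on search costs.

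\medskip\noindent\textbf{Keywords:} Search, dynamic information acquisition, reduced-form auctions.
\end{abstract}

\section{Introduction}

What does optimal search imply when we do not know what the searcher learns? \citet{SS} answer this question for options that can be inspected only once. With binary rewards and limited heterogeneity, they show that the rationalizable inspection probabilities form a polytope and that one information structure generates all of them. They call the second property a reduction principle. Their analysis rests on the index rule of \citet{Weitzman}, and they leave open the same question for sources that can be sampled repeatedly. Models of that kind describe revisits, dwell times, and gaze, but their optimal strategies are rarely known. If an option can be taken without inspection, finding an optimal strategy is NP-hard even with one signal per option \citep{FLL}.

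This paper characterizes feasible behavior under repeated sampling without solving the searcher's problem. Each option, or \emph{box}, releases information as the searcher spends time on it. Boxes are independent, time has a linear cost, and the signal processes are otherwise unrestricted. A search behavior lists the expected time spent on each box. It is feasible if it is optimal under some information structure.

Theorem \ref{thm:main} is the main result. Suppose that there is an outside option, and that either inspection is obligatory or no box is better than the outside option ex ante. Think of each box as a bidder whose value is its reward net of the outside option. A search behavior is feasible exactly when some allocation of one object gives each bidder enough expected value to cover the search cost spent on it. Thus all the incentive constraints of the dynamic problem reduce to the resource constraint of a static auction. Priors and costs may differ arbitrarily across boxes. The reduction principle also holds: one information structure, given in closed form, induces the whole set and minimizes the searcher's welfare.

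We also solve two cases with optional inspection and no outside option. Theorem \ref{thm:main} covers priors that are symmetric about a common mean, such as normal priors with different variances. Theorem \ref{thm:binary} covers the binary rewards of \citet{SS}, with no limit on heterogeneity. There the feasible costs form a polymatroid, and the same construction again induces all of them.

For information design, these results mean that a platform needs only one design, whatever its objective over dwell times. In the environments above, it can turn the consumer's entire surplus into attention. It can do so although each page speaks only about its own product and ignores the visits to other pages.

For identification, we obtain the sharp set of search costs consistent with observed dwell times under optional inspection. The analyst must know the distributions of the taste shocks. She needs no assumption on the signal processes, the mean utilities, or the outside option.

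Section \ref{sec:ext} adds choice probabilities, under optional inspection and when the outside option is best ex ante and chosen often enough. It then adds price competition. Finally, it shows that some restriction on the environment is unavoidable: with two boxes and no outside option, there are priors for which no information structure induces all feasible behaviors.

\subsection{Related Literature}

The question, and the idea of answering it with one structure that makes the searcher indifferent among many strategies, are due to \citet{SS}. Their theorems are not special cases of ours. They fix the length of an inspection, whereas we let the timing of information vary along with its content. Both papers seek informationally robust predictions in the sense of \citet{BM}. As in \citet{OL}, our necessary conditions come from deviations that are available under every information structure.

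\citet{FSS}, \citet{KV}, and \citet{LMS} derive optimal attention for Brownian signals, and \citet{Doval} studies optional one-time inspection. We describe what all independent signal processes have in common.

The closest work on dynamic design concerns attention capture. \citet{KS} characterize the feasible stopping times with one source and show that the designer extracts all surplus; see also \citet{HZ}. \citet{Knoepfle} finds an equilibrium among competing senders in which each receives attention in proportion to the residual value of her information. We borrow from Knoepfle and from Koh and Sanguanmoo the device of full revelation at a random time, and our upper bound resembles Knoepfle's residual value. What is new is the exact set of divisions of attention among independent sources. \citet{CCDH} and \citet{ZLW} study a seller who posts one fee for inspecting each box. If time is read as money, our designer may instead sell the information about a box in installments.

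Several tools come from elsewhere. The set in Theorem \ref{thm:main} is obtained from the reduced-form auctions of \citet{Border} and \citet{CKM} by taking each bidder's expected value. Lemma \ref{lem:opt} is a continuous-time version of the cost accounting in \citet{Weber} and \citet{KWW}, who also relate search to descending auctions. Nested intervals appear in the disclosure rules of \citet{GS}, and our pairing of high and low rewards resembles the embedding of \citet{Vallois}. The proofs use none of these results directly.

Section \ref{sec:model} sets up the model, Section \ref{sec:main} gives the characterizations and their applications, Section \ref{sec:ext} contains the extensions, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model}\label{sec:model}

A risk-neutral searcher, Pandora, must end up with exactly one option. The set of options $O$ consists of boxes $1,\dots,n$ and possibly an outside option $0$ with known reward $x_0=u$. It has at least two elements. Box $i$ holds an integrable reward $x_i$ with a given prior and mean $\mu_i$. Each unit of time spent on it costs $c_i>0$.

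An \emph{information structure} specifies, for each box $i$, a probability space carrying $x_i$ and a filtration $(\F^i_t)_{t\ge0}$. Here $\F^i_t$ is what Pandora knows about box $i$ after spending $t$ units of time on it. She may know something in advance, so $\F^i_0$ need not be trivial. The boxes, including their signals, are independent. She may also use any independent randomization device $\xi$. For $t\in\R^n_+$, let $\F_t$ be generated by $\xi$ and $\F^1_{t_1},\dots,\F^n_{t_n}$. Null sets are ignored throughout.

Following \citet{Mandelbaum}, a \emph{strategy} consists of a random, continuous, nondecreasing path $A:[0,1]\to\R^n_+$ with $A(0)=0$, and a random choice $a\in O$. The coordinate $A_i(s)$ is the time spent on box $i$ by stage $s$, and $T=A(1)$ is the vector of total times. Pandora can act only on what she has seen:
\[
\{A(s)\le t\}\in\F_t\quad\text{and}\quad\{T\le t,\ a=i\}\in\F_t\qquad\text{for all } s,t,i.
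\]
Her payoff is $\E[x_a-\sum_i c_iT_i]$.

Inspection is \emph{optional} if her choice is unrestricted. It is \emph{obligatory} if the information structure also specifies a stopping time $\rho_i$ of $(\F^i_t)$ at which the inspection of box $i$ is complete, and $a=i$ requires $T_i\ge\rho_i$. For example, \citet{Weitzman} and \citet{SS} have obligatory inspection with one signal at time $\rho_i=1$. Models with repeated discrete inspections have signals at integer times.

The \emph{search behavior} of a strategy is $v=\E[T]$. An information structure \emph{induces} $v$ if some optimal strategy has search behavior $v$. The set of \emph{feasible} behaviors, those induced by some structure, is $V^*$. We write $k_i=c_iv_i$ for the expected cost spent on box $i$.

\subsection{Simulating a Box}

In place of an index rule we use one observation. Pandora can invent the signals of box $i$ at no cost and run her strategy on them. By independence, this changes nothing in how she treats the other boxes. It matters only when the strategy tells her to take box $i$, and she can then take the outside option, or the real box $i$ unseen. Hence, under every information structure, an optimal strategy satisfies
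\begin{align}
c_iv_i&\le \E[(x_i-u)\ind{a=i}]&&\text{if there is an outside option,}\label{eq:sim1}\\
c_iv_i&\le \E[(x_i-\mu_i)\ind{a=i}]&&\text{if inspection is optional.}\label{eq:sim2}
\end{align}
The right side of \eqref{eq:sim2} is the covariance between the reward of a box and the event that it is chosen.

\section{Feasible Search Behaviors}\label{sec:main}

Let $z=u$ if there is an outside option, and $z=\max_i\mu_i$ otherwise. In each environment below, Pandora can secure $z$ without searching.

\begin{assumption}\label{as}
One of the following holds.
\begin{itemize}
\item[(A)] There is an outside option, and inspection is obligatory.
\item[(B)] There is an outside option, inspection is optional, and $u\ge\max_i\mu_i$.
\item[(C)] There is no outside option, inspection is optional, and each $x_i-z$ is distributed symmetrically about zero.
\end{itemize}
\end{assumption}

An \emph{allocation} is any random variable $a\in O$, arbitrarily correlated with the rewards. It need not come from a strategy.

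\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following are equivalent for $v\in\R^n_+$.
\begin{itemize}
\item[(i)] $v$ is feasible.
\item[(ii)] Some allocation $a$ satisfies $c_iv_i\le\E[(x_i-z)\ind{a=i}]$ for every box $i$.
\item[(iii)] For every $r\in\R^n_+$, with $r_0=0$,
\[
\sum_{i=1}^n r_ic_iv_i\le\E\Big[\max_{i\in O}r_i(x_i-z)\Big].
\]
\end{itemize}
Moreover, one information structure $\oF$ induces every feasible $v$. Pandora's payoff under $\oF$ is $z$, the lowest under any information structure.
\end{theorem}

Thus $V^*$ is compact and convex, and it need not be a polytope. With two normal rewards in case (C), with standard deviations $\sigma_1$ and $\sigma_2$, condition (iii) describes the quarter ellipse
\[
(c_1v_1/\sigma_1)^2+(c_2v_2/\sigma_2)^2\le 1/(2\pi).
\]

The structure $\oF$ is built box by box. Write $x_i=Q_i(\theta_i)$, where $\theta_i$ is uniform on $(0,1)$ and $Q_i$ is nonincreasing. Define
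\[
L_i(\theta)=\int_0^\theta (Q_i(\theta')-z)\,d\theta',\qquad \pi_i=\PP(x_i>z),\qquad G_i=\E[(x_i-z)^+].
\]
The function $L_i$ is concave. It increases strictly on $[0,\pi_i]$ to its maximum $G_i$. For $\ell\in[0,G_i]$, set
\begin{equation}\label{eq:tau}
\kappa_i(\ell)=\frac1{c_i}\int_0^\ell\frac{d\ell'}{\PP(L_i(\theta_i)>\ell')},\qquad \tau_i=\kappa_i\big(L_i(\theta_i)^+\big).
\end{equation}
Under $\oF$, box $i$ is silent until time $\tau_i$ and then reveals $\theta_i$. Formally, $\F^i_t$ is generated by $\theta_i\ind{\tau_i\le t}$. In case (A), we set $\rho_i=\tau_i$.

Three features drive the result. First, rewards above $z$ are revealed from the top down. Second, they arrive just fast enough that the expected gain equals the cost of waiting. Third, if $\mu_i\le z$, low rewards are revealed from the bottom up at the rate that keeps the posterior mean of a silent box equal to $z$. Until good news arrives, Pandora is therefore willing to inspect the silent boxes at any relative speeds, provided that she keeps an option worth $z$ in reserve.

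The proof turns these features into an auction. Given weights $r$, Pandora sets her speeds so that the values $r_i(x_i-z)$ are uncovered in descending order. The first good news then identifies the highest of them. Each box absorbs in search costs exactly the surplus that it delivers, so the bound in (iii) is attained. The converse follows from \eqref{eq:sim1} and \eqref{eq:sim2}.

We next turn to binary rewards with arbitrary means. Normalize the common support to $\{0,1\}$ and let $\lambda_i=\PP(x_i=1)\in(0,1)$. Without an outside option, $z=\max_i\lambda_i$. Put $q_i=1-\lambda_i/z$.

\begin{theorem}\label{thm:binary}
Suppose that rewards lie in $\{0,1\}$, inspection is optional, and there is no outside option. Then $v\in\R^n_+$ is feasible if and only if, for every set $S$ of boxes,
\[
\sum_{i\in S}c_iv_i\le f(S):=(1-z)\Big(1-\prod_{i\in S}(1-\lambda_i)\Big)-z\prod_{i\in S}(1-\lambda_i)\prod_{j\notin S}q_j .
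\]
The structure $\oF$ induces every feasible $v$ and gives Pandora her lowest possible payoff $z$.
\end{theorem}

The first term of $f(S)$ is the bound that Theorem \ref{thm:main} would give with an outside option worth $z$. The second term reflects the absence of that option. Information about a box is useful only while another box remains a contender, and the posterior mean of box $j$ is below $z$ with probability at least $q_j$. The function $f$ is monotone and submodular by \eqref{eq:marginal} below, so the feasible costs form a polymatroid. Here $\oF$ is a familiar process: box $i$ is known from the start to be bad with probability $q_i$, and otherwise reveals its reward at Poisson rate $c_i/(z(1-z))$.

\subsection{Information Design}

Let a designer choose the information structure to maximize a function $g(v)$, such as advertising revenue from time spent on product pages.

\begin{proposition}\label{prop:design}
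Suppose that the hypotheses of Theorem \ref{thm:main} or Theorem \ref{thm:binary} hold.
\begin{itemize}
\item[(i)] For every upper semicontinuous $g$, the structure $\oF$ induces a maximizer of $g$ on $V^*$. The largest feasible total cost is $\E[\max_{i\in O}x_i]-z$.
\item[(ii)] Let $g(v)=\sum_ir_ic_iv_i$ with $r\in\R^n$, and replace each $\tau_i$ by $(1-\epsilon r_i)\tau_i$. There is a constant $C$ such that, for small $\epsilon>0$, every strategy within $\epsilon^2$ of optimal gives the designer at least $\max_{V^*}g-C\epsilon$.
\end{itemize}
\end{proposition}

No scheme could extract a larger total, even with correlated or history-dependent signals, because Pandora can secure $z$. Independence thus restricts how search costs are divided but not how large their sum can be. Part (ii) shows that a designer with a linear objective does not depend on favorable tie-breaking.

\subsection{Identification Problems}

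Write $x_i=\mu_i+\varepsilon_i$. Suppose that an analyst observes $v$ and knows the distribution of each mean-zero shock $\varepsilon_i$. Call a cost vector \emph{consistent} with the data if the data are induced for some means, outside option, and information structure. Assumption \ref{as} is not imposed.

\begin{proposition}\label{prop:id}
Under optional inspection, a positive cost vector $c$ is consistent with $v$ if and only if $\sum_ir_ic_iv_i\le\E[\max_i r_i\varepsilon_i^+]$ for all $r\in\R^n_+$.
\end{proposition}

The identified set is convex. Since the inequalities are linear in $v$, they remain valid when the data pool searchers with different means and different information.

\section{Extensions}\label{sec:ext}

\subsection{Feasible Search and Choice Behaviors}

Let $d_i=\PP(a=i)$ be the \emph{share} of box $i$, and let $d_0=1-\sum_{i=1}^n d_i$. A pair $(v,d)$ is feasible if it arises from an optimal strategy under some information structure.

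\begin{theorem}\label{thm:joint}
Consider case (B) of Assumption \ref{as} and shares that satisfy
\begin{equation}\label{eq:odds}
(1-\pi_i)\,d_i\le\pi_i\,d_0\qquad\text{for every box } i.
\end{equation}
For $v\in\R^n_+$, the pair $(v,d)$ is feasible if and only if some allocation with shares $d$ satisfies $c_iv_i\le\E[(x_i-z)\ind{a=i}]$ for every box $i$. The structure $\oF$ induces all these pairs.
\end{theorem}

Condition \eqref{eq:odds} says that the odds of choosing box $i$ over the outside option are at most the prior odds that box $i$ is the better of the two. The theorem sharpens Proposition \ref{prop:id}.

\begin{corollary}\label{cor}
Let inspection be optional, and let the observed shares satisfy $\PP(\varepsilon_i\le0)\,d_i\le\PP(\varepsilon_i>0)\,d_0$ for every box $i$. A positive cost vector $c$ is consistent with $(v,d)$ if and only if some allocation with shares $d$ satisfies $c_iv_i\le\E[\varepsilon_i\ind{a=i}]$ for every box $i$.
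\end{corollary}

For normal shocks, the condition on the data is simply that no box is chosen more often than the outside option.

\subsection{Price Competition}

Now let each box belong to a seller who maximizes revenue. Knowing the information structure but no realizations, the sellers simultaneously post nonnegative prices, possibly at random. Pandora sees the prices and searches optimally. An \emph{equilibrium behavior} is the vector of expected times in a subgame perfect equilibrium under some information structure.

\begin{proposition}\label{prop:price}
Under Assumption \ref{as}, the set of equilibrium behaviors is $V^*$. The structure $\oF$ supports each of them at zero prices.
\end{proposition}

\subsection{Limits of the Reduction Principle}

If the priors in case (C) keep their common mean but are not symmetric, the characterization survives approximately and the reduction principle can fail.

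\begin{proposition}\label{prop:limit}
Suppose that inspection is optional, there is no outside option, and $\mu_i=z$ for all $i$. Let $B$ be the feasible set when an outside option worth $z$ is added.
\begin{itemize}
\item[(i)] $V^*\subset B$, and $\oF$ induces every point of $(1-1/n)B$.
\item[(ii)] For $n=2$, there are priors for which no information structure induces all of $V^*$.
\end{itemize}
\end{proposition}

In the example for part (ii), both priors are binary. Theorem \ref{thm:binary} therefore needs the common support.

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{as}, optimal search with repeated inspection restricts expected inspection times in just one way: each box must pay for its inspection out of the surplus that it wins in some allocation. One information structure realizes everything that this restriction allows. The same construction realizes the feasible set for binary rewards with optional inspection and no outside option.

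We have not found the exact set under optional inspection when priors are general and some box is better ex ante than the outside option. Proposition \ref{prop:limit} shows that the answer cannot always come from one structure. The feasible pairs whose shares violate \eqref{eq:odds} also remain open.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We first derive the upper bounds, then describe optimal play under $\oF$, and finally show that it reaches those bounds.

To \emph{simulate} a set $S$ of boxes, Pandora adds independent copies of these boxes to her randomization device. She runs a given strategy on the copies and on the real boxes outside $S$, and she spends no time on the real boxes in $S$. This play is admissible, because the event $\{A_j(s)\le t_j\text{ for all }j\notin S\}$ is the union of the events $\{A(s)\le t\}$ over integer $(t_i)_{i\in S}$, and likewise for the choice. The simulated play has the same law as the original play and is independent of the real boxes in $S$.

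\begin{lemma}\label{lem:sim}
Every optimal strategy satisfies \eqref{eq:sim1} and \eqref{eq:sim2}, each under its stated condition.
\end{lemma}

\begin{proof}
Stopping at once has a finite payoff, so $v$ is finite. Let Pandora simulate box $i$ and take the outside option whenever the simulated choice is $i$. Her payoff changes by $c_iv_i-\E[(x_i-u)\ind{a=i}]$, which cannot be positive. If she takes the real box $i$ instead, independence replaces $u$ by $\mu_i$.
\end{proof}

\begin{lemma}\label{lem:id}
We have $c_i\E[\tau_i]=G_i$ and, for all $t\ge0$,
\[
\E[(x_i-z)^+\ind{\tau_i\le t}]=c_i\E[\tau_i\wedge t].
\]
Both sides equal $\ell$ at $t=\kappa_i(\ell)$. If $\mu_i\le z$, then also $\E[(x_i-z)\ind{\tau_i>t}]=0$.
\end{lemma}

\begin{proof}
The map $\kappa_i$ is continuous and strictly increasing, with $\kappa_i(G_i)$ possibly infinite. Let $t=\kappa_i(\ell)$, so that $\{\tau_i>t\}=\{L_i(\theta_i)>\ell\}$. By \eqref{eq:tau} and Fubini's theorem, $c_i\E[\tau_i\wedge t]=\ell$. Taking $\ell=G_i$ gives the first claim.

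Let $\alpha\in[0,\pi_i]$ solve $L_i(\alpha)=\ell$. The event $\{x_i>z,\ \tau_i\le t\}$ is $\{\theta_i\le\alpha\}$, so the left side of the display is $L_i(\alpha)=\ell$.

If $\mu_i\le z$, then $L_i(0)$ and $L_i(1)$ are at most $0\le\ell$. By concavity, $\{L_i>\ell\}$ is empty or an interval at both ends of which $L_i=\ell$. The integral of $Q_i-z$ over it is zero. Finally, none of these expressions changes after $t=\kappa_i(G_i)$.
\end{proof}

In the next two lemmas, either case (A) holds, or inspection is optional and $\mu_i\le z$ for all boxes. This includes the settings of all three theorems and of Proposition \ref{prop:limit}. Under $\oF$, call box $i$ \emph{seen} once time $\tau_i$ has been spent on it. Call it \emph{good} if $x_i>z$ and \emph{bad} if $x_i<z$.

\begin{lemma}\label{lem:opt}
Pandora's optimal payoff under $\oF$ is $z$. A strategy is optimal if and only if, almost surely, $T_i\le\tau_i$ for all $i$, every box seen to be good is chosen, and no box seen to be bad is chosen. In that case $k_i=\E[(x_i-z)\ind{a=i}]$ for all $i$.
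\end{lemma}

\begin{proof}
Fix $i$, and let $\mathcal H_t$ be generated by $\F^i_t$, $\xi$, and all $\theta_j$ with $j\ne i$. Then $T_i$ is a stopping time of $(\mathcal H_t)$, and $\{a=i\}\in\mathcal H_{T_i}$. Put $Y_t=(x_i-z)\ind{\tau_i\le t}$.

Consider the process $Y_t^+-c_i(\tau_i\wedge t)$. Any increment after date $t$ depends only on $\theta_i$, vanishes on $\{\tau_i\le t\}$, and has mean zero by Lemma \ref{lem:id}. Since $\{\tau_i>t\}$ is an atom of $\F^i_t$, the process is a martingale. It has mean zero, is right-continuous, and is dominated by the integrable variable $|x_i-z|+c_i\tau_i$. Optional stopping gives $\E[Y_{T_i}^+]=c_i\E[\tau_i\wedge T_i]$. Therefore
\begin{equation}\label{eq:chain}
\E[(x_i-z)\ind{a=i}]=\E[Y_{T_i}\ind{a=i}]\le\E[Y_{T_i}^+]=c_i\E[\tau_i\wedge T_i]\le k_i .
\end{equation}
In case (A), the first equality holds because $a=i$ requires $T_i\ge\tau_i$. Otherwise it follows from optional stopping, since Lemma \ref{lem:id} gives $Y_t=\E[x_i-z\mid\mathcal H_t]$.

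Pandora's payoff is $z+\sum_{i=1}^n\big(\E[(x_i-z)\ind{a=i}]-k_i\big)$. This is at most $z$, and she can secure $z$. So a strategy is optimal exactly when both inequalities in \eqref{eq:chain} bind for all $i$, which is the stated condition.
\end{proof}

The set of pairs induced by $\oF$ is convex, since Pandora can randomize over optimal strategies. She can also spend less time.

\begin{lemma}\label{lem:down}
If $\oF$ induces $v$ and $0\le v'\le v$, then it induces $v'$. Under optional inspection, it does so with the same shares.
\end{lemma}

\begin{proof}
By iteration and convexity, it suffices to set one coordinate $v_i$ to zero. In case (A), simulate box $i$ and take the outside option in its place. The conditions of Lemma \ref{lem:opt} still hold.

Under optional inspection, use the real $\theta_i$ if $\tau_i=0$. Otherwise use a private draw from the law of $\theta_i$ given $\tau_i>0$. Spend no time on box $i$, and make the choice that the strategy prescribes. The play has its original law, so the shares, the other times, and the conditions of Lemma \ref{lem:opt} for other boxes are unchanged. The real box $i$ is seen only if $\tau_i=0$, and Pandora is then following the original strategy. Hence the conditions hold for box $i$ too.
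\end{proof}

For $r\in\R^n_+$ and $b\in\R^n$, define the \emph{score} $W_i=r_i(x_i-z)+b_i$ if box $i$ is good, and $W_i=-\infty$ otherwise. Let $W=\max_iW_i$ and $H(r,b)=\E[W^+]$. The vector $b$ is needed only for Theorem \ref{thm:joint}.

\begin{lemma}\label{lem:sched}
In cases (A) and (B), $\oF$ induces a compact convex set $\K$ of pairs $(k,d)$ such that
\[
\max_{(k,d)\in\K}\,(r\cdot k+b\cdot d)\ge H(r,b)\qquad\text{for all } r\in\R^n_+,\ b\in\R^n .
\]
In case (C), it induces a compact convex set $\K$ of cost vectors such that $\max_{k\in\K}r\cdot k\ge\E[\max_ir_i(x_i-z)]$ for all $r\in\R^n_+$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of optimal strategies.} A \emph{schedule} is a map $\alpha:[0,1]\to\prod_i[0,\pi_i]$ with $\alpha(0)=0$ whose coordinates are nondecreasing and $n$-Lipschitz. Unless she has stopped, let Pandora spend $\tau_i\wedge\kappa_i(L_i(\alpha_i(s)))$ on box $i$ by stage $s$. The box is then seen to be good by stage $s$ exactly when $\theta_i\le\alpha_i(s)$. In case (C), $L_i(\theta)=L_i(1-\theta)$, so it is seen to be bad exactly when $\theta_i\ge1-\alpha_i(s)$.

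She stops as soon as one of three events occurs.
\begin{itemize}
\item A box is seen to be good. She takes it.
\item In case (C), all boxes but one are seen to be bad. She takes the remaining box.
\item The schedule ends. She takes the outside option or, in case (C), a box not seen to be bad.
\end{itemize}
The stages at which different boxes are seen to be good, or bad in case (C), are independent and have no atoms in $[0,1]$. Ties thus have probability zero, and the strategy is optimal by Lemma \ref{lem:opt}.

\emph{Step 2: compactness.} Let $s_i$ be the stage at which she would stop if box $i$ were never seen. It is independent of $\theta_i$, and $T_i=\tau_i\wedge\kappa_i(L_i(\alpha_i(s_i)))$. For $s<1$ we have $\PP(s_i>s)=\phi_i(\alpha(s))$, where
\[
\phi_i(\alpha)=\prod_{j\ne i}(1-\alpha_j)\ \text{ in (A) and (B)},\qquad
\phi_i(\alpha)=\prod_{j\ne i}(1-\alpha_j)-\prod_{j\ne i}\alpha_j\ \text{ in (C)}.
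\]
Lemma \ref{lem:id} gives
\[
k_i=\E[L_i(\alpha_i(s_i))]=\int_0^1\phi_i(\alpha(s))\,dL_i(\alpha_i(s)).
\]
In (A) and (B), also $d_i=\E[\alpha_i(s_i)]=\int_0^1\phi_i(\alpha(s))\,d\alpha_i(s)$. If schedules converge uniformly, so do the continuous integrands and the monotone integrators, and hence the integrals converge. The set of schedules is compact by the Arzel\`a--Ascoli theorem. Its image is therefore compact, and we let $\K$ be the convex hull of that image.

\emph{Step 3: descending order.} Fix $\epsilon>0$ and put $\alpha^m_i=\PP(W_i>m\epsilon)$ for $m=0,1,\dots$. Since $W_i$ is nonincreasing in $\theta_i$, we have $\{W_i>m\epsilon\}=\{\theta_i\le\alpha^m_i\}$. The points $\alpha^m$ decrease to the origin. The broken line from the origin through $\dots,\alpha^2,\alpha^1,\alpha^0$ has length at most $n$ in the $\ell_1$ norm. Traversed at constant speed, it is a schedule.

Consider (A) and (B). If $m\epsilon<W\le(m+1)\epsilon$ with $m\ge0$, Pandora stops by the point $\alpha^m$ and takes a box with score above $m\epsilon$. If $W\le0$, she takes the outside option. By Lemma \ref{lem:opt},
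\[
r\cdot k+b\cdot d=\E[W_a\ind{a\ne0}]\ge H(r,b)-\epsilon .
\]

Consider (C). By continuity we may assume that all $r_i>0$. Take $b=0$ and write $Z_i=r_i(x_i-z)$. At the point $\alpha^m$, box $i$ has been seen to be good or bad exactly when $|Z_i|>m\epsilon$. So if box $i$ has been seen to be good or bad while box $j$ has not, then $|Z_j|\le|Z_i|+\epsilon$. We check the three ways of stopping.
\begin{itemize}
\item If $a$ is seen to be good, every other box $j$ is bad or has $Z_j\le Z_a+\epsilon$.
\item If all $j\ne a$ are seen to be bad, then $Z_a\ge-|Z_a|\ge Z_j-\epsilon$ for each of them.
\item If the schedule ends first, then $Z_a=0=\max_jZ_j$.
\end{itemize}
Hence $r\cdot k=\E[Z_a]\ge\E[\max_jZ_j]-\epsilon$. Letting $\epsilon\to0$ finishes all cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:sim} shows that (i) implies (ii). Multiplying by $r_i$ and summing gives (iii).

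Assume (iii). Let $D$ be the set of vectors in $\R^n$ that lie below some cost vector from $\K$. It is closed and convex. If $k\notin D$, some $r$ satisfies $r\cdot k>\sup_{k'\in D}r\cdot k'$, and $r\ge0$ because $D$ is downward closed. This contradicts (iii) and Lemma \ref{lem:sched}, since $H(r,0)$ is the right side of (iii) in cases (A) and (B). Thus $k\in D$, and $\oF$ induces $v$ by Lemma \ref{lem:down}. Lemma \ref{lem:opt} gives the payoff $z$, which Pandora can secure under every structure.
\end{proof}

\section{Proof of Theorem \ref{thm:binary}}

Simulating one box at a time with a fixed fallback is no longer enough. We simulate sets of boxes and let Pandora revise her final choice, which requires control of her terminal beliefs.

Fix any information structure with bounded rewards and optional inspection, a strategy, and $\delta>0$. Let $T^\delta$ be $T$ with each coordinate rounded up to a multiple of $\delta$. Pandora can continue from $T$ to $T^\delta$ at an extra cost of at most $\delta c_i$ on box $i$. For a bounded variable $\eta_i$ on the space of box $i$, define $\hat\eta_i=\E[\eta_i\mid\F^i_{t_i}]$ on the event $\{T^\delta=t\}$. Write $y_i=\hat x_i$.

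\begin{lemma}\label{lem:prod}
We have $\E[\prod_i\hat\eta_i]=\prod_i\E[\eta_i]$. If $a'$ is the original choice, or any choice made at $T^\delta$, then $\E[x_i\ind{a'=i}]=\E[y_i\ind{a'=i}]$.
\end{lemma}

\begin{proof}
For each grid point $t$, the events $\{T^\delta=t\}$ and $\{T^\delta=t,\ a'=i\}$ belong to $\F_t$. By independence, $\E[\prod_i\eta_i\mid\F_t]=\prod_i\E[\eta_i\mid\F^i_{t_i}]$ and $\E[x_i\mid\F_t]=\E[x_i\mid\F^i_{t_i}]$. Integrate over these events and sum over the countably many $t$.
\end{proof}

Now adopt the hypotheses of Theorem \ref{thm:binary}. Fix a box $i^*$ with $\lambda_{i^*}=z$, so that $q_{i^*}=0$.

\begin{lemma}\label{lem:eta}
For each box $j$, there is a bounded $\eta_j$ with $\E[\eta_j]=q_j$ and $0\le\hat\eta_j\le(1-y_j/z)^+$.
\end{lemma}

\begin{proof}
We use the standard multiplicative decomposition of a submartingale. Let $\mathcal G_m=\F^j_{m\delta}$ for $m\ge0$, and let $\mathcal G_{-1}$ be trivial. Then $U_m=(1-\E[x_j\mid\mathcal G_m]/z)^+$ is a submartingale in $[0,1]$ with $U_{-1}=q_j$. Set
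\[
N_{-1}=q_j,\qquad N_m=\frac{N_{m-1}U_m}{\E[U_m\mid\mathcal G_{m-1}]},
\]
with $0/0=0$. If $N_{m-1}\le U_{m-1}$, then $N_{m-1}$ is at most the denominator. Hence $N_m\le U_m$ and $\E[N_m\mid\mathcal G_{m-1}]=N_{m-1}$. By induction, $N$ is a martingale with $0\le N\le U$. Let $\eta_j$ be its limit.
\end{proof}

\begin{lemma}\label{lem:upper}
Every optimal strategy satisfies $\sum_{i\in S}k_i\le f(S)$ for all $S$.
\end{lemma}

\begin{proof}
Write $P=\prod_{i\in S}(1-\lambda_i)$. First let $i^*\notin S$, so that $f(S)=(1-z)(1-P)$. Pandora can simulate $S$ and take $i^*$ whenever the simulated choice lies in $S$. Optimality gives
\[
\sum_{i\in S}k_i\le\E[(x_a-x_{i^*})\ind{a\in S}]\le\PP\Big(x_{i^*}=0,\ \max_{i\in S}x_i=1\Big)=f(S).
\]

Now let $i^*\in S$. Put $M=\max_{j\notin S}y_j$, with $M=0$ if $S$ contains all boxes. Put $Y=1-\prod_{i\in S}(1-y_i)$, and note that $Y\ge\max_{i\in S}y_i$. By Lemma \ref{lem:prod},
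\[
\E[x_a]\le\E[\max\{Y,M\}]\le\E[Y+(1-Y)M].
\]
Pandora can simulate $S$ and continue to $T^\delta$. She can then take the box outside $S$ with the highest $y_j$ if $M>z$, and the real box $i^*$ otherwise. Her expected reward from doing so is
\[
\E[\max\{z,M\}]\ge\E[Yz+(1-Y)\max\{z,M\}].
\]
Comparing the two payoffs yields
\[
\sum_{i\in S}k_i-\delta\sum_jc_j\le(1-z)\,\E[Y]-\E[(1-Y)(z-M)^+].
\]
Since each factor below lies in $[0,1]$, Lemma \ref{lem:eta} gives
\[
(z-M)^+\ge z\prod_{j\notin S}(1-y_j/z)^+\ge z\prod_{j\notin S}\hat\eta_j .
\]
By Lemma \ref{lem:prod}, $\E[Y]=1-P$ and $\E[(1-Y)\prod_{j\notin S}\hat\eta_j]=P\prod_{j\notin S}q_j$. Thus $\sum_{i\in S}k_i\le f(S)+\delta\sum_jc_j$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Lemma \ref{lem:upper} gives necessity. For sufficiency, note that $f(\emptyset)=0$. Using $z(1-\lambda_i-q_i)=(1-z)\lambda_i$, we find for $i\notin S$ that
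\begin{equation}\label{eq:marginal}
f(S\cup\{i\})-f(S)=(1-z)\lambda_i\prod_{j\in S}(1-\lambda_j)\Big(1-\prod_{j\notin S\cup\{i\}}q_j\Big).
\end{equation}
Under $\oF$, we have $L_i(\theta)=\min\{\theta,\lambda_i\}-z\theta$. So box $i$ is seen to be bad at time zero with probability $q_i$. Otherwise call it \emph{active}. Box $i^*$ is always active.

Take any order of the boxes and label it $1,\dots,n$. Let Pandora inspect the active boxes in this order, each until it is seen, and take the first good one. If she reaches the last active box, she takes it unseen. This is optimal by Lemma \ref{lem:opt}. She spends $\tau_i$ on box $i$ if all earlier boxes are bad and some later box is active, and she spends nothing otherwise. That event is independent of $\theta_i$, and $c_i\E[\tau_i]=(1-z)\lambda_i$. Her cost $k^*_i$ therefore equals \eqref{eq:marginal} at $S=\{1,\dots,i-1\}$, and $\sum_{j\le i}k^*_j=f(\{1,\dots,i\})$ for all $i$.

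Let $k\ge0$ satisfy the inequalities of the theorem. Given $r\in\R^n_+$, choose the order with $r_1\ge\dots\ge r_n$, and set $r_{n+1}=0$. Then
\[
r\cdot k=\sum_i(r_i-r_{i+1})\sum_{j\le i}k_j\le r\cdot k^* .
\]
By separation, $k$ lies below a convex combination of the vectors $k^*$ for the finitely many orders. Lemma \ref{lem:down} shows that $\oF$ induces it, and Lemma \ref{lem:opt} gives the payoff.
\end{proof}

\section{Proof of Theorem \ref{thm:joint}}

Necessity is \eqref{eq:sim1}. For sufficiency, take an allocation as in the statement. We claim that
\begin{equation}\label{eq:goal}
r\cdot k\le\psi(b):=H(r,b)-b\cdot d\qquad\text{for all } r\in\R^n_+,\ b\in\R^n .
\end{equation}
Given the claim, Lemma \ref{lem:sched} and separation place $(k,d)$ in the closed convex set $\K-(\R^n_+\times\{0\})$. Lemma \ref{lem:down} then shows that $\oF$ induces $(v,d)$.

If $b\le0$, then $r_i(x_i-z)+b_i\le W^+$ for every box, whether or not it is good. Hence
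\[
r\cdot k+b\cdot d\le\sum_{i=1}^n\E[(r_i(x_i-z)+b_i)\ind{a=i}]\le H(r,b).
\]
It remains to move an arbitrary $b$ to a nonpositive vector without raising $\psi$. If $d_0=1$, this is immediate because $H$ is nondecreasing in $b$. Otherwise we use two moves.

First, lower every $b_i$ by $t^*=\min\{t\ge0:\PP(W\le t)\ge d_0\}$. This lowers $H$ by
\[
\int_0^{t^*}\PP(W>t)\,dt\ge t^*(1-d_0),
\]
and it raises $-b\cdot d$ by $t^*(1-d_0)$. So $\psi$ does not rise. Afterwards $\PP(W\le0)\ge d_0$, and any further lowering of $b$ preserves this inequality.

Second, take any $i$ with $b_i>0$, and let $R=\PP(W_j\le0\text{ for all }j\ne i)$. Since $W_i>0$ exactly when box $i$ is good, $(1-\pi_i)R=\PP(W\le0)\ge d_0$. Also $\pi_i<1$, because $\mu_i\le z$. Hence \eqref{eq:odds} gives $\pi_iR\ge d_i$. Now set $b_i$ to zero. This never raises $W^+$, and it lowers $W^+$ by $b_i$ when box $i$ is good and no other score is positive. So $H$ falls by at least $b_i\pi_iR\ge b_id_i$, and $\psi$ does not rise. Repeating this move for each positive coordinate proves \eqref{eq:goal}. \qed

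\section{Proofs of Propositions \ref{prop:design}--\ref{prop:limit} and Corollary \ref{cor}}

\begin{proof}[Proof of Proposition \ref{prop:design}]
(i) The set $V^*$ is compact, and $\oF$ induces all of it. Since Pandora can secure $z$, the total cost is at most $\E[\max_{i\in O}x_i]-z$. This value is attained by Lemma \ref{lem:sched} with $r=(1,\dots,1)$ and $b=0$, or by any vector $k^*$ in the proof of Theorem \ref{thm:binary}.

(ii) Let $h=\max_{V^*}g$. Rescaling time matches the strategies under the two structures one to one. A strategy with payoff $U\le z$ and finite costs $k$ under $\oF$ becomes one with payoff $U+\epsilon\, r\cdot k$ and costs $k'_i=(1-\epsilon r_i)k_i$. Pandora can thus obtain $z+\epsilon h$. Any strategy within $\epsilon^2$ of optimal therefore has $r\cdot k\ge h-\epsilon$. It also has $\sum_ik'_i\le\E[\max_{i\in O}x_i]-z+\epsilon^2$. So $k$ is uniformly bounded for small $\epsilon$, and $r\cdot k'\ge h-C\epsilon$ for some constant $C$.
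\end{proof}

\begin{proof}[Proofs of Proposition \ref{prop:id} and Corollary \ref{cor}]
Inequality \eqref{eq:sim2} reads $c_iv_i\le\E[\varepsilon_i\ind{a=i}]$ and holds for all means and outside options. This gives necessity in both statements. For sufficiency, set every $\mu_i$ equal to $u$, and apply Theorem \ref{thm:main} or Theorem \ref{thm:joint} in case (B).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
At any prices $p\ge0$, apply Lemma \ref{lem:sim} to the net rewards $x_i-p_i$. Prices only tighten \eqref{eq:sim1}, and they cancel in \eqref{eq:sim2}. So the behavior at $p$ satisfies condition (ii) of Theorem \ref{thm:main}. Its average over prices lies in the compact convex set $V^*$.

Conversely, take $v\in V^*$ and the structure $\oF$. At zero prices, let Pandora induce $v$. At any other prices, Lemma \ref{lem:opt} bounds the payoff of a strategy with shares $d$ by $z-p\cdot d$. It is thus optimal to take the outside option at once or, in case (C), a cheapest box. Against this response, a seller who alone raises his price sells nothing.
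\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
(i) The inclusion follows from \eqref{eq:sim2} and Theorem \ref{thm:main} in case (B). Take $v\in B$ and a box $j$. The other coordinates of $v$ satisfy condition (iii) for the other boxes with an outside option worth $z$. Let Pandora induce them under $\oF$, using box $j$ unseen as her outside option. She earns $z$, which is optimal by Lemma \ref{lem:opt}. Drawing $j$ uniformly gives $(1-1/n)v$.

(ii) Let $c_1=c_2=1$. Let $x_1$ equal $3$ with probability $1/4$ and $-1$ otherwise, and let $x_2$ have the law of $-x_1$. Then $z=0$. Under $\oF$, inspecting only box $1$ until it is seen induces $(3/4,0)$.

Next let each box reveal its reward at time $1/2$ and nothing earlier. Seeing either box and then stopping yields an expected reward of $3/4$. Seeing the other box as well adds $1/2$ after $x_1=-1$ or $x_2=1$, and nothing otherwise. So it is optimal to inspect box $1$, and then box $2$ if $x_1=-1$. Hence $(1/2,3/8)$ is feasible, with total time $7/8$.

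Now take any structure that induces $(3/4,0)$. By \eqref{eq:sim2}, the inducing strategy takes box $1$ exactly when $x_1=3$. Its payoff, and hence the optimal payoff, is zero. Take any optimal strategy under this structure, with behavior $v$, and define $y$ as in Lemma \ref{lem:prod}. Then
\[
v_1+v_2=\E[x_a]\le\E[\max\{y_1,y_2\}].
\]
For each $i$, Pandora could simulate the other box, continue to $T^\delta$, and take box $i$ if $y_i>0$ and the real other box otherwise. This cannot earn more than zero, so $\E[y_i^+]\le v_i+\delta$.

On $[-1,3]\times[-3,1]$ we have
\[
3\max\{y_1,y_2\}-2y_1^+-2y_2^+\le\tfrac14\,(3+3y_1+y_2-3y_1y_2).
\]
Indeed, within each quadrant the left side minus the right side is convex in each variable separately, and it is nonpositive at the nine points of $\{-1,0,3\}\times\{-3,0,1\}$. By Lemma \ref{lem:prod}, the right side has mean $3/4$. Taking expectations gives $v_1+v_2-4\delta\le3/4$ for every $\delta>0$. Hence this structure does not induce $(1/2,3/8)$.
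\end{proof}

\end{document}
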